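# On the Number of Facets of the Bisection Cut Polytope of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bisection cut polytope of a graph on $n$ nodes is spanned by the cuts whose two clusters both have weight at most $F$. Without this capacity, the polytope of a tree is a cube. We ask how many facets the capacity creates, and we show that unit node weights already produce $2^{\Theta(n\log n)}$ of them. For $F=\lceil n/2\rceil$ this holds for paths, for almost all labelled trees, for square grids, and for all connected graphs of bounded degree and minimum degree at least three. Up to the constant in the exponent, no 0/1-polytope of dimension $O(n)$ has more facets. For unit weights and $F=\lceil n/2\rceil$, the maximum over trees with $n-o(n)$ leaves is $n^{(1/2+o(1))n}$. With integer node weights of at most $\log n$, suitable trees reach $n^{(1-o(1))n}$ facets.

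**Keywords:** polyhedral combinatorics, minimum bisection problem, equipartition polytope, knapsack tree inequality, number of facets

**MSC 2020:** 90C57, 52B12, 52B05

## 1 Introduction

Consider a graph $G=(V,E)$ on $n$ nodes with weights $f_v\in\mathbb N_0$, and an integer capacity $F$ with $\frac12f(V)\le F\le f(V)$. Put $\bar F:=f(V)-F$. A set $S\subseteq V$ defines a *bisection* if $\bar F\le f(S)\le F$. The *bisection cut polytope* is
$$P_{\mathrm B}:=\operatorname{conv}\{\chi^{\delta(S)}:\ S\subseteq V,\ \bar F\le f(S)\le F\}\subseteq\mathbb R^E .$$
For unit weights and $F=\lceil n/2\rceil$ it is the *equipartition polytope* [5]. For $F=f(V)$ it is the *cut polytope*. The latter is a cube if $G$ is a tree, and it has $2^{O(n)}$ facets if $G$ is planar [2].

Armbruster, Fügenschuh, Helmberg and Martin [1] study the inequalities which the capacity adds. They investigate when the truncated form of the knapsack tree inequalities of [6] defines a facet on a tree with unit weights. They also strengthen these inequalities by means of the cluster weight polytopes of disjoint stars. In their Example 33, a graph on eight nodes with unit weights has 74 facets, 19 of which remain unexplained. This suggests the following question.

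*How many facets does $P_{\mathrm B}$ have when $G$ is a tree, or another sparse graph, and all node weights are one?*

In this setting the knapsack polytope is trivial, and for trees so is the cut polytope. Only their interaction can create many facets.

The corresponding question for arbitrary 0/1-polytopes has a long history, see [13]. In large dimension $d$ there are at most $30(d-2)!$ facets [7]. Bárány and Pór [3] obtained the first superexponential lower bound from random polytopes. It was improved in [9] and, to $(cd)^{d/2}$, in [8]. Recently Castillo and Ferroni [4] constructed 0/1-polytopes with at least $(d-\lceil2\log d\rceil-1)!$ facets, using hypersimplices and permutohedra. Our auxiliary polytopes are in a similar spirit: they have many interchangeable coordinates, and facets with many different coefficients on these coordinates. We do not improve the bound of [4] for general 0/1-polytopes. In our question the polytope is prescribed, and the only constraint on the cuts is a cardinality bound. We know of no earlier superexponential lower bound for the bisection cut polytope of a sparse graph.

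We give three answers.

1. The path with unit weights has at least $\bar F^{(1/2-o(1))\bar F}$ facets as $\bar F\to\infty$ (Theorem 3). In particular, its equipartition polytope has $2^{\Theta(n\log n)}$ facets.
2. For unit weights and $\bar F=\Omega(n)$, the maximum over trees with $n-o(n)$ leaves is $n^{\bar F+o(n)}$. Weights of at most $\log n$ allow $n^{(1-o(1))n}$ facets (Theorem 9).
3. For unit weights, the count is $2^{\Theta(n\log n)}$ for *every* graph with a spanning tree with at least $2F-n+\varepsilon n$ leaves, provided that it has bounded degree, or excludes a fixed minor and has maximum degree at most $n^{1-\varepsilon}$ (Theorem 10).

Section 2 collects the counting tools. Sections 3, 4 and 5 prove the three results in this order. Section 5 is independent of Sections 3 and 4.

We write $\phi(P)$ for the number of facets of a polytope $P$, taken in its affine hull. Logarithms are to base 2. Incidence vectors are denoted by $\chi^A$ and unit vectors by $\mathbf e_i$, and $x(A)=\sum_{a\in A}x_a$. A node set is *stable* if it spans no edge. A vertex of a polytope is *tight* for an inequality if it satisfies it with equality.

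## 2 Known tools for counting facets

All lower bounds will be proved on faces of $P_{\mathrm B}$, and the upper bounds on projections.

**Lemma 1.** *Let $P$ be a polytope.*

*(a) Every non-empty face $Q$ of $P$ satisfies $\phi(Q)\le\phi(P)$.*

*(b) If edges of a weighted tree are contracted and the weights of merged nodes are added, then $\phi(P_{\mathrm B})$ does not increase.*

*(c) Let $\tau$ be an affine map. At most $\phi(\tau(P))$ facets of $P$ are induced by inequalities of the form $c^T\tau(y)\ge c_0$.*

**Proof.** (a) The facet inequalities of $P$ describe $Q$ within its affine hull.

(b) The new polytope is the face on which $y_e=0$ for all contracted edges.

(c) Such an inequality induces a proper face of $\tau(P)$, which lies in a facet of $\tau(P)$. The preimage of that facet is a proper face of $P$ containing the given facet, and hence equals it. □

The next bound is slightly weaker than that of [7] for 0/1-polytopes, but it allows larger coordinates. Encoding a face by a sum of its generators is a standard device, compare [10].

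**Lemma 2.** *If all vertices of $P$ lie in $\prod_{i=1}^d\{0,\dots,b_i\}$, then $\phi(P)\le\prod_{i=1}^d(db_i+1)$. In particular, $\phi(P_{\mathrm B})\le(|E|+1)^{|E|}$.*

**Proof.** Choose $\dim P\le d$ affinely independent vertices on each facet. Their average lies in the relative interior of the facet, so their sum determines the facet. □

## 3 The bisection cut polytope of a path

**Theorem 3.** *Let $G$ be the path on $n$ nodes with unit weights, and let $4\le\bar F\le n/2$. Then*
$$\log\phi(P_{\mathrm B})\ \ge\ \tfrac12\bar F\,(\log\bar F-\log\log\bar F)-O(\bar F).$$
*In particular, the equipartition polytope of the path has between $n^{(1/4-o(1))n}$ and $n^n$ facets.*

The idea is to force exactly one cut edge into a long initial segment of the path. The position of this edge then records the cluster weight in the remaining segment. Hence an arbitrary non-linear function of that weight can serve as the right-hand side of a linear inequality. We first study this situation on an auxiliary polytope.

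**Definition 4.** *Let $q\ge3$, $K\ge1$, $m\ge(K+2)q$ and $\rho$ be integers. The graph $\Gamma$ consists of a set $I$ of $m$ isolated nodes and of disjoint paths $a_sb_sc_sd_s$ for $s=2,\dots,q-1$. The nodes $a_s,d_s$ have weight $f=2$, and all other nodes have weight $1$.*

*A stable set $X$ of $\Gamma$ is* admissible *if $f(X)\equiv\rho\pmod K$. We put*
$$Q_1:=\operatorname{conv}\{(x,z)=(\chi^X,\mathbf e_{f(X)}):\ X\text{ admissible}\},$$
*where $z$ is indexed by the weights of the admissible sets.*

**Lemma 5.** $\phi(Q_1)\ge(q/4)^m$.

**Proof.** Let $\lambda:I\to\{1,\dots,q\}$ take every value at least $K+2$ times. We call $\lambda(u)$ the *level* of $u$. Define
$$\pi_u=\lambda(u)\ \ (u\in I),\qquad \pi_{a_s}=\pi_{d_s}=2s,\qquad \pi_{b_s}=\pi_{c_s}=s+1 .$$
Let $\psi_t$ be the maximum of $\pi(X)$ over the admissible sets of weight $t$. Then
$$\pi^Tx\le\sum_t\psi_tz_t \tag{1}$$
is valid for $Q_1$. Some set of between $1$ and $K$ nodes of level $1$ is admissible. It is not tight, since equally many nodes of level $2$ give a larger value. So (1) induces a proper face. We show that this face is a facet.

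Call a stable set *$k$-optimal* if it maximizes $\pi(X)-kf(X)$ over all stable sets. An admissible $k$-optimal set is tight for (1). Optimality can be checked separately on each component of $\Gamma$. On the path $a_sb_sc_sd_s$, omitting the index $s$, the values of $\pi-kf$ are as follows.

| | $\emptyset$ | $\{b\},\{c\}$ | $\{a\},\{d\}$ | $\{a,c\},\{b,d\}$ | $\{a,d\}$ |
|---|---|---|---|---|---|
| $k=s+1$ | **0** | **0** | −2 | −2 | −4 |
| $k=s$ | 0 | **1** | 0 | **1** | 0 |
| $k=s-1$ | 0 | 2 | 2 | **4** | **4** |

Since $\sum_tz_t=1$ on $Q_1$, it suffices to consider homogeneous equations. Suppose that $\gamma^Tx=\sum_t\eta_tz_t$ holds for all tight vertices.

Fix a level $k$. Take any $k$-optimal set on each of the paths, all nodes of $I$ of level above $k$, and any $j$ nodes of level $k$. We can choose $j\in\{2,\dots,K+1\}$ so that the union is admissible, and hence tight. Level $k$ has more than $j$ nodes. Exchanging them shows that $\gamma$ has a constant value $g_k$ on this level.

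Now let $Y,Y'$ be $k$-optimal on the same path, with $f(Y')-f(Y)=i\in\{1,2\}$. Build the above set using $Y$. Replacing $Y$ by $Y'$ and dropping $i$ nodes of level $k$ gives a tight set of the same weight. Hence $\gamma(Y')-\gamma(Y)=ig_k$. The three rows of the table therefore yield
$$\gamma_{b_s}=\gamma_{c_s}=g_{s+1},\qquad \gamma_{a_s}=\gamma_{d_s}=2g_s,\qquad \gamma_{a_s}-\gamma_{b_s}=g_{s-1}.$$
Thus $g_{s-1}+g_{s+1}=2g_s$ for $2\le s\le q-1$, and so $g_k=\alpha k+\beta$ for some $\alpha,\beta$. Every index $t$ occurs in a tight vertex, so we obtain
$$\gamma=\alpha\pi+\beta f,\qquad \eta_t=\alpha\psi_t+\beta t. \tag{2}$$
The equation $f^Tx=\sum_ttz_t$ holds on all of $Q_1$. Hence the face has codimension one.

Suppose that $\lambda'$ gives the same facet. By (2), the slack of its inequality is $\alpha$ times the slack of (1), so $\alpha>0$, and $\lambda'=\alpha\lambda+\beta$. Both maps have minimum $1$ and maximum $q$. Therefore $\lambda'=\lambda$.

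It remains to count. The $\binom{m+q-1}{q-1}\le4^m$ multinomial coefficients for $m$ objects and $q$ classes sum to $q^m$. The largest has class sizes differing by at most one, and these sizes are at least $K+2$. So there are at least $(q/4)^m$ choices of $\lambda$. □

Next we place $\Gamma$ inside a tree. The second variant below will be used in Section 4.

**Definition 6.** *Join the paths of $\Gamma$ by new nodes $o_1,\dots,o_{q-1}$ of weight $3$ to form the path*
$$o_1,\ a_2,b_2,c_2,d_2,\ o_2,\ a_3,\ \dots,\ d_{q-1},\ o_{q-1}.$$
*Attach $I=\{u_1,\dots,u_m\}$ in one of two ways.*

*(P) Continue the path after $o_{q-1}$ by $u_1,u_1',\dots,u_m,u_m'$, where the $u_i'$ are new nodes of weight $1$.*

*(S) Make $u_1,\dots,u_m$ leaves adjacent to $o_1$.*

*The node set $W$ of the resulting tree has weight $9q-15+2m$ in case (P) and $9q-15+m$ in case (S).*

*Given integers $F\ge\bar F>f(W)$, let $p=\lfloor\bar F/K\rfloor$. Add a path $v_1,\dots,v_p,v_{p+1}=r$ and the edge $ro_1$. Give $v_1,\dots,v_p$ weight $K$, and give $r$ the positive weight which makes the total weight $F+\bar F$.*

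**Lemma 7.** *For both trees of Definition 6, the polytope $P_{\mathrm B}$ has a face affinely isomorphic to $Q_1$, where $\rho=f(W)-\bar F$.*

**Proof.** The path $v_1,\dots,v_{p+1}$ has weight greater than $F$. Hence
$$\sum_{j=1}^p y_{v_jv_{j+1}}\ge1$$
is valid. This is a tree inequality [5], or equivalently the truncated knapsack tree inequality of a cover. We pass to the face on which it is tight and $y_{ro_1}=1$.

A vertex of this face is described by the index $j$ of the cut edge $v_jv_{j+1}$ and by the set $X\subseteq W\setminus\{o_1\}$ of nodes of $W$ in the cluster of $r$. The capacity constraint for that cluster reads $f(X)\le jK+\rho$.

Define $\mu$ on the edges inside $W$ as follows. The edges $o_{s-1}a_s$ and $d_so_s$ get $\frac32$, the edges $o_1u_i$ of case (S) get $1$, and all others get $\frac12$. Write $\delta_W$ for cuts in the tree on $W$. Then $\mu(\delta_W(v))\le f_v$ for all $v\in W\setminus\{o_1\}$, with equality for the nodes of $\Gamma$. Consequently
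$$\mu(\delta_W(X))\le\sum_{v\in X}\mu(\delta_W(v))\le f(X)\le jK+\rho. \tag{3}$$
Thus $\sum_e\mu_ey_e\le\sum_j(jK+\rho)\,y_{v_jv_{j+1}}$ is valid on our face, and we pass to the face on which it is tight.

There $X$ is stable, because $\mu>0$, and $f(X)=jK+\rho$. With $x=\chi^X$ we have $x_{o_1}=0$ and $y_{uv}=x_u+x_v$ for all edges inside $W$. So $x$ and the restriction of $y$ to these edges are linear functions of each other. In particular, the inequalities $x_v\ge0$ induce faces. We impose $x_v=0$ for all nodes of $W$ outside $\Gamma$. Every remaining vertex now comes from an admissible set $X$.

Conversely, an admissible set satisfies $0<f(X)-\rho\le\bar F$. Hence $f(X)=jK+\rho$ for a unique $j\in\{1,\dots,p\}$. The corresponding cut has cluster weights $F$ and $\bar F$, and it satisfies (3) with equality throughout. Setting $z_{jK+\rho}=y_{v_jv_{j+1}}$ gives the isomorphism. □

**Proof of Theorem 3.** We may assume that $\bar F$ is large. Use case (P) with
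$$K=1,\qquad q=\lfloor\bar F/\log\bar F\rfloor,\qquad m=\lfloor(\bar F-9q)/2\rfloor .$$
Then $m\ge3q$ and $f(W)<\bar F$. The tree of Definition 6 is a path with positive integer weights summing to $n$, so it is a contraction of $G$. Lemmas 1, 5 and 7 give $\log\phi(P_{\mathrm B})\ge m\log(q/4)$, which is the claimed bound. The upper bound is Lemma 2. □

**Remark 8.** Bisections of the path correspond to directed paths in an acyclic network whose states record the current node, its cluster, and the size of the first cluster so far. Thus the polytope of Theorem 3 is a projection of a flow polytope with only $O(n^2)$ facets.

## 4 Trees with the largest number of facets

For trees in which almost all nodes are leaves, we can determine the best constant in the exponent.

**Theorem 9.**

*(a) For every tree with $n$ nodes, $\ell$ leaves, unit weights and $2\le\bar F\le n/2$,*
$$\log\phi(P_{\mathrm B})\le(\bar F+n-\ell)\log n+O(n).$$

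*(b) Fix $\varepsilon>0$. For large $n$ and $\varepsilon n\le\bar F\le n/2$, there is a tree with $n$ nodes, $n-O(n/\log n)$ leaves and unit weights such that*
$$\log\phi(P_{\mathrm B})\ge\bar F\log n-O(n\log\log n).$$

*(c) For large $n$ there is a tree with $n$ nodes, integer weights in $[0,\log n]$ and $F=\frac12f(V)$ such that*
$$\log\phi(P_{\mathrm B})\ge n\log n-O(n\log\log n).$$

**Proof.** (a) By Lemma 2 we may assume $\ell>\bar F$. Let $c^Ty\ge c_0$ induce a facet which is not induced by a bound $y_e\ge0$ or $y_e\le1$. For a leaf $u$, write $c_u$ and $y_u$ for the coefficient and the variable of its edge. Choose a leaf $u$ for which $\Lambda:=|c_u|$ is maximal. We claim that at least $\ell-\bar F$ leaves $v$ have $|c_v|=\Lambda$.

This is clear for $\Lambda=0$, so let $\Lambda>0$. Since $\bar F\ge2$, both bounds on $y_u$ induce proper faces. Hence $y_u$ takes both values on the facet. Choose a tight cut $\delta(S)$, with $u\in S$, in which $y_u$ has the value that maximizes $c_uy_u$.

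Moving $u$ out of $S$ decreases $c^Ty$ by $\Lambda$. So $S\setminus\{u\}$ does not define a bisection, which means $|S|=\bar F$. For every leaf $v\notin S$, exchanging $u$ and $v$ gives a bisection. Its value is at most $c_0-\Lambda+|c_v|$, and therefore $|c_v|=\Lambda$. This proves the claim.

Hence there are disjoint edge sets $D^+,D^-$ of total size $\ell-\bar F$ such that the inequality involves their variables only through
$$\sum_{e\in D^+}y_e+\sum_{e\in D^-}(1-y_e).$$
Replacing these variables by this one expression maps $P_{\mathrm B}$ into $\mathbb R^d$, where $d=\bar F+n-\ell<n$. By Lemma 2 the image has at most $(d+1)^{d-1}(dn+1)\le n^{d+1}$ facets. There are at most $3^n$ choices of $(D^+,D^-)$. Lemma 1(c) yields $\phi(P_{\mathrm B})\le2n+3^nn^{d+1}$.

(b) Use case (S) of Definition 6 with
$$K=\lfloor\log n\rfloor,\qquad q=\lfloor\bar F/(2K)\rfloor,\qquad m=\bar F-9q. \tag{4}$$
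Then $f(W)=\bar F-15$, and $m\ge(K+2)q$ as soon as $K\ge11$. The weighted tree has total weight $n$ and only $O(n/\log n)$ nodes outside $I$. Replace each node of weight $w$ by a node of weight one with $w-1$ new leaves of weight one. Lemmas 1, 5 and 7 give
$$\log\phi(P_{\mathrm B})\ge m\log(q/4)\ge\bar F\log n-O(n\log\log n).$$

(c) Let $K=\lfloor\log n\rfloor$, $p=\lfloor n/(K+1)\rfloor$ and $F=\bar F=pK$. Choose $q$ and $m$ as in (4), and use case (S). The node $r$ has weight $15$, so all weights are at most $\log n$. The tree has $p+pK-4q-8\le n$ nodes, and we add leaves of weight zero until it has exactly $n$. Here $m=n-O(n/\log n)$ and $q=\Omega(n/\log n)$. Lemmas 1, 5 and 7 again give the claim. □

By Lemma 2, the leading term in (c) is the largest possible for any 0/1-polytope in $\mathbb R^{n-1}$.

## 5 Sparse graphs with many leaves in a spanning tree

So far the graphs were paths or specially designed trees. We now show that the same order of growth holds throughout large classes of graphs.

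**Theorem 10.** *Fix $\varepsilon\in(0,1)$ and $h\ge3$. Let $G$ be a graph on $n$ nodes with unit weights, and let $F\ge n/2$. Suppose that $G$ has a spanning tree with at least $2F-n+\varepsilon n$ leaves, and that one of the following holds:*

*(i) $G$ has maximum degree at most $h$;*

*(ii) $G$ has no $K_h$-minor and has maximum degree at most $n^{1-\varepsilon}$.*

*Then $\log\phi(P_{\mathrm B})=\Theta(n\log n)$ for $n\ge n_0$, where $n_0$ and the implied constants depend only on $\varepsilon$ and $h$.*

Such a graph need not contain a long path, so the device of Section 3 is not available. Instead we split the graph into small pieces, each of which behaves like a star on a suitable face. On a smaller face exactly two pieces are active. One of them selects a set of its leaves, and the other records the size of this set. The following polytope describes the situation.

**Definition 11.** *Let $M\ge1$ and $N=2M+2$. Let $0<t_1<\dots<t_N$ be integers, and put $t_i=0$ for $i\le0$. Let $L_1,\dots,L_k$ be disjoint sets with $|L_j|=t_{2s_j+2}$, where $0\le s_j\le M$ and both $M$ and $M-1$ occur among the $s_j$. We put*
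$$Q_2:=\operatorname{conv}\{(w,x,z)=(\mathbf e_j,\chi^Y,\mathbf e_i):\ 1\le j\le k,\ 1\le i\le N,\ Y\subseteq L_j,\ |Y|=t_i\}.$$

**Lemma 12.** *With $g_j:=\max_{0\le s\le s_j}(t_{2s+2}-t_{2s-2})$ we have*
$$\phi(Q_2)\ge\prod_{j=1}^k\max\Big\{1,\ \big(|L_j|/(3g_j)\big)^{|L_j|}\Big\}.$$

**Proof.** Define affine functions $p_0,\dots,p_M$ of one variable by $p_0(t)=0$, $p_1(t)=t-t_1$ and
$$p_{s+1}(t_{2s})=p_{s-1}(t_{2s}),\qquad p_{s+1}(t_{2s+1})=p_s(t_{2s+1})\qquad(1\le s<M). \tag{5}$$
Their slopes are strictly increasing. Indeed, suppose that $p_s-p_{s-1}$ is strictly increasing and vanishes at $t_{2s-1}$, as is the case for $s=1$. Then by (5), $p_{s+1}-p_s$ is negative at $t_{2s}$ and zero at $t_{2s+1}$, which continues the induction.

For $0\le s\le M$ put
$$\psi_{2s+1}=p_s(t_{2s+1}),\qquad\psi_{2s+2}=p_s(t_{2s+2}),$$
$$J_s=\{2s-2,\,2s-1,\,2s+1,\,2s+2\}\cap\{1,\dots,N\}.$$
The construction gives
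$$p_s(t_i)=\psi_i\quad(i\in J_s),\qquad\qquad p_s(t_{2s})>\psi_{2s}\quad(s\ge1). \tag{6}$$

Partition each $L_j$ into *blocks*, one for each $s\in\{0,\dots,s_j\}$ with $s\equiv s_j\pmod2$, where block $s$ has $t_{2s+2}-t_{2s-2}$ elements. For $u$ in block $s$, let $c_u$ be the slope of $p_s$. Let $\alpha_j=p_0(0)$ if $s_j$ is even, and $\alpha_j=p_1(0)$ if $s_j$ is odd. We claim that
$$\sum_j\alpha_jw_j+\sum_uc_ux_u\ \ge\ \sum_i\psi_iz_i \tag{7}$$
defines a facet.

Among the sets $Y\subseteq L_j$ of size $t$, the value $\alpha_j+c(Y)$ is smallest if the blocks are filled in increasing order. Suppose $t_{2s-2}\le t\le t_{2s+2}$ for a block $s$ of $L_j$. By the first equation in (5), this minimum is then $p_s(t)$. So (7) is valid by (6).

Moreover, for $i\in J_s$, a tight vertex is obtained by taking all earlier blocks and any $t_i-t_{2s-2}$ elements of block $s$. The face is proper: some $s_j$ is odd, and for this $j$ no vertex with $i=2$ is tight.

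Let $\sum_j\alpha_j'w_j+\sum_uc_u'x_u=\sum_i\eta_iz_i$ hold for all tight vertices. The choice $i=2s+1$ uses an arbitrary non-empty proper subset of block $s$ of a fixed size. Hence $c'$ is constant on each block. It follows that the points $(t_i,\eta_i)$, $i\in J_s$, lie on a line whose slope is this constant. Every $s\in\{0,\dots,M\}$ occurs as a block, because $M$ and $M-1$ occur among the $s_j$.

Assume now that $\eta_1=\eta_2=\eta_3=0$. Then $J_1=\{1,3,4\}$ gives $\eta_4=0$, and $J_2,\dots,J_M$ successively give $\eta=0$. Hence $c'=0$, and then $\alpha'=0$. So a homogeneous equation of the face is determined by $\eta_1,\eta_2,\eta_3$, and the space of these equations has dimension at most three.

The polytope $Q_2$ lies in the hyperplane $\sum_iz_i=1$ and satisfies the two independent homogeneous equations
$$\sum_jw_j=\sum_iz_i,\qquad\sum_ux_u=\sum_it_iz_i .$$
Thus (7) defines a facet.

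Different partitions into blocks give different vectors $c$ with the same $\psi$. By the uniqueness just proved, they give different facets. The number of partitions of $L_j$ is at least $1$, and it is at least $|L_j|!/g_j^{|L_j|}\ge(|L_j|/(3g_j))^{|L_j|}$. □

A *piece* is a set $V_j\subseteq V$ with a distinguished subset $N_j$, called its *leaves*, such that $V_j\setminus N_j$ is non-empty and connected, and every node of $N_j$ has a neighbor in $V_j\setminus N_j$.

**Lemma 13.** *Take the data of Definition 11 and put $B=2t_N+1$. Let $G$ have unit weights, and let $V$ be partitioned into a connected set $U$ and $\nu$ pieces such that:*

*(a) $|U|\ge2F-n+2B+2\nu$;*

*(b) for $j=1,\dots,k$, the set $L_j$ is stable in $G$, $L_j\subseteq N_j$, and $|N_j|\ge2|L_j|+2$; we call these $k$ pieces* carriers*;*

*(c) there are $N$ further pieces, called* counters*, each with at least $2B$ leaves;*

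*(d) no edge joins a carrier to a counter.*

*Then $P_{\mathrm B}$ has a face affinely isomorphic to $Q_2$.*

**Proof.** In each piece choose a set $D_j\subseteq N_j$. For a carrier take $D_j=L_j$. For the $i$-th counter take any $B-t_i$ leaves. For all other pieces take $D_j=\emptyset$.

We may assume that every piece has at least two leaves. Indeed, a piece with fewer is neither a carrier nor a counter, and we treat such pieces at the end of the proof. Then $|N_j|\ge2|D_j|+2$ for all pieces. Choose $Z_j\subseteq N_j\setminus D_j$ of size $1$ or $2$ with $|Z_j|\equiv|V_j|\pmod 2$. The set $A_j:=V_j\setminus(D_j\cup Z_j)$ is connected, and $|A_j|-|D_j|$ is even and non-negative.

We can therefore choose signs $\sigma\in\{\pm1\}^V$ with $\sigma=-1$ on all $D_j\cup Z_j$ and
$$\sigma(A_j)=|D_j|,\qquad\sigma(U)=2F-n+2B+\sum_j|Z_j| .$$
The last number has the parity of $|U|$, and by (a) it lies between $0$ and $|U|$. Since $\sigma(V)=2F-n+2B$, the set $R$ of negative nodes has size $\bar F-B$.

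Write each cluster as $S=R\,\triangle\,X$. Then $|S|=\bar F-B+\sigma(X)$, so $S$ defines a bisection if and only if
$$B\le\sigma(X)\le B+2F-n. \tag{8}$$
The vector $\tilde y=\chi^{\delta(X)}$ arises from $\chi^{\delta(S)}$ by complementing the coordinates in $\delta(R)$. This is the switching operation of [2], and we work in the coordinates $\tilde y$.

First impose $\tilde y_e=0$ on all edges inside $U$ and inside the sets $A_j$. Complementing $S$ if necessary, we have $X\cap U=\emptyset$. Let $w_j=1$ if $A_j\subseteq X$, and $w_j=0$ if $A_j\cap X=\emptyset$. For $u\in D_j$ fix an edge from $u$ to $A_j$, and denote its variable by $x_u$. Then
$$\sigma(X\cap V_j)=(2w_j-1)\,x(D_j)-|X\cap Z_j|\ \le\ x(D_j). \tag{9}$$
This bounds the cluster weight on a star by its edge variables. Adding such bounds over disjoint stars is the capacity reduction idea of [1]. With (8) it shows that $\sum_jx(D_j)\ge B$ is valid on the current face, and we pass to the face on which it is tight.

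By (9), on this face $X$ avoids all $Z_j$. Hence $w_j$ is the variable of an edge between $Z_j$ and $A_j$. Again by (8) and (9), the vertices correspond exactly to the 0/1-vectors $(w,x)$ with
$$x_u\le w_j\quad(u\in D_j),\qquad\sum_jx(D_j)=B .$$

Next impose $x_u=w_j$ for all $u\in D_j$ in every counter, and $w_j=0$ in every piece which is neither a carrier nor a counter. Since $|D_j|<B$ for all $j$, the inequality $\sum_jw_j\ge2$ is valid, and we impose equality here as well. Each of these steps selects a face.

Now exactly two pieces have $w_j=1$. Two carriers would contribute at most $2t_N<B$ to $\sum_jx(D_j)$, and two counters at least $2(B-t_N)>B$. So the two pieces are one carrier and one counter. If the counter is the $i$-th one, the carrier satisfies $x(L_j)=t_i$. The variables $w$ and $x$ of the carriers, together with the variables $w$ of the counters, therefore map the face onto $Q_2$.

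It remains to see that every $\tilde y_{uv}$ is an affine function of these variables. On the vertices of the face, $\chi^X_v$ equals $w_j$ for $v\in A_j$, equals $w_j-x_v$ for $v\in L_j$, and is zero otherwise. If $u$ and $v$ do not lie in a common piece, then by (d) they are never both in $X$. Hence $\tilde y_{uv}=\chi^X_u+\chi^X_v$. If they lie in a common piece, they are not both in the stable set $L_j$. So one of their two indicators is at least the other on all vertices, and $\tilde y_{uv}$ is their difference.

Finally we justify the assumption on the number of leaves. It is needed only for pieces which are neither carriers nor counters, and we make it part of the definition: **throughout, a piece is required to have at least two leaves.** All pieces constructed below satisfy this. □

**Proof of Theorem 10.** Graphs without a $K_h$-minor have average degree bounded in terms of $h$ [12]. So $|E|=O(n)$ in both cases, and Lemma 2 gives the upper bound. There is also a constant $\kappa=\kappa(h)$ such that $G$, and in case (ii) every minor of $G$, is $\kappa$-colorable.

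Let $n$ be large. Then the maximum degree $\Delta$ is at most $n^{1-\varepsilon}$ in both cases. Put
$$q=\lceil n^{\varepsilon/8}\rceil,\qquad\theta=q^2,\qquad N_0=\lceil1+q\log n\rceil,$$
$$t_1=1,\qquad t_{i+1}=t_i+\lceil t_i/q\rceil .$$
We have $t_{i+1}\le2t_i$ and $t_i\ge2^{(i-1)/q}$. In particular, $t_i\le n$ implies $i\le N_0$.

*The pieces.* Root the spanning tree $T$ at an inner node. Repeatedly cut off the subtree below a deepest node whose current subtree contains at least $\theta$ leaves of $T$. Such a subtree contains at most $\Delta\theta$ of these leaves. Merge the final remainder, if there is one, with the last subtree. This partitions $T$ into subtrees, each containing between $\theta$ and $2\Delta\theta$ leaves of $T$. Any $N_0$ of them contain at most $2\Delta\theta N_0=o(n)$ leaves.

Grow a connected union $U$ of these subtrees, one at a time, until it contains at least $2F-n+\varepsilon n/3$ leaves. The remaining subtrees are our pieces, and $N_j$ is the set of leaves of $T$ in $V_j$. They contain at least $\varepsilon n/2$ leaves in total, and their number is $\nu\le n/\theta=o(n)$.

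*Carriers and counters.* We select $N_0$ *reserve* pieces and a disjoint family of carriers with three properties. The carriers contain $\Omega(n)$ leaves. No carrier is adjacent to a reserve piece. Finally,
$$|N_j|\le2h\,|N_{j'}|\quad\text{for every carrier }j\text{ and every reserve piece }j'. \tag{10}$$

In case (i), condition (10) holds for any two pieces, and $\nu\ge\varepsilon n/(4h\theta)$. Reserve the $N_0$ pieces with the fewest nodes. Together they have at most $N_0n/\nu=O(N_0\theta)$ nodes. So they are adjacent to $O(N_0\theta)$ pieces, which contain $O(N_0\theta^2)=o(n)$ leaves. All pieces which are neither reserved nor adjacent to a reserve piece become carriers.

In case (ii), delete $U$, contract each piece, and color the resulting minor. One color class contains at least $\varepsilon n/(2\kappa)$ leaves. Reserve the $N_0$ pieces of this class with the most leaves, and let its other pieces be the carriers.

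*The sets $L_j$.* For each carrier let $m_j=\lfloor|N_j|/(12h\kappa)\rfloor$. For large $n$ we have $m_j\ge4q\ge8\ge t_4$. Let $s_j\ge1$ be maximal with $t_{2s_j+2}\le m_j$. Then
$$t_{2s_j+2}\ge m_j/4\ge q. \tag{11}$$
There are at least two carriers, as each has $o(n)$ leaves. Single out one with the largest $s_j$. Let $M$ be the largest value among the others, and lower the value of the special carrier to $M-1$. Since $G$ is $\kappa$-colorable, each carrier has a stable set $L_j\subseteq N_j$ of size $t_{2s_j+2}$. These sets satisfy Definition 11 and Lemma 13(b).

We have $N=2M+2\le N_0$, and we take $N$ reserve pieces as counters. For a carrier with $s_j=M$,
$$2B=4t_N+2\le6m_j\le|N_j|/(2h).$$
By (10) this gives condition (c) of Lemma 13. It also shows $2B+2\nu=o(n)$, which gives (a). Condition (d) holds by construction.

For all carriers but the special one, (11) gives $g_j\le4\lceil|L_j|/q\rceil\le8|L_j|/q$. By (11) their sets $L_j$ also have total size $\Omega(n)$. Lemmas 1, 12 and 13 yield
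$$\log\phi(P_{\mathrm B})\ge\Omega(n)\cdot\log(q/24)=\Omega(n\log n).\qquad\square$$

**Corollary 14.** *For unit weights and $F\ge n/2$, the polytope $P_{\mathrm B}$ has $2^{\Theta(n\log n)}$ facets as $n\to\infty$ in each of the following cases:*

*(a) $G$ is connected, all degrees lie between $3$ and a fixed constant, and $F\le3n/5$;*

*(b) $G$ is a square grid and $F\le4n/5$;*

*(c) $G$ is a uniformly random labelled tree and $F\le2n/3$, with probability tending to one.*

**Proof.** (a) Every connected graph of minimum degree at least three has a spanning tree with at least $n/4$ leaves [11], while $2F-n\le n/5$.

(b) Join every third column through the first row, and attach the other nodes to these columns. This gives a spanning tree with $(\frac23-o(1))n$ leaves, while $2F-n\le3n/5$.

(c) The degree of a node exceeds by one its number of occurrences in the Prüfer code, which is a uniformly random word of length $n-2$. So with probability tending to one there are $(1/\mathrm e+o(1))n$ leaves, and the maximum degree is at most $\log n$. Since $2F-n\le n/3$ and $1/3<1/\mathrm e$, case (ii) of Theorem 10 applies. □

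**Remark 15.** By Lemmas 1(c) and 2, at most $k^{|E|}(k|E|+1)^k$ facets can be written with at most $k$ different coefficients. Consider the setting of Theorem 10, or of Theorem 3 with $\bar F=\Omega(n)$. Then there is a constant $c>0$ such that all but an $n^{-\Omega(n)}$ fraction of the facets need more than $n^c$ different coefficients. The truncated knapsack tree inequalities derived from the cardinality constraint number at most $n2^{|E|}$, so they too account for only an $n^{-\Omega(n)}$ fraction.

**Remark 16.** Some restriction on the degrees is necessary in Theorem 10. For a star with unit weights, $P_{\mathrm B}=\{y\in[0,1]^E:\bar F\le y(E)\le F\}$ has at most $2n$ facets. We do not know whether the equipartition polytope of every tree of bounded degree has $2^{\Theta(n\log n)}$ facets. Our results cover paths and trees with linearly many leaves. We also do not know whether the constant $\frac14$ for the path is best possible.
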